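\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks
\begin{document}

\title{Exact Regret Rates and Constant Dynamic Regret for the Continuous-Time Nesterov Accelerated Gradient Method in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Online Continuous-Time Nesterov Accelerated Gradient method (OCT-NAG), for which Sun and Hu proved a constant static regret and an $O(T)$ dynamic regret. We obtain a constant bound for the dynamic regret, and we determine the worst case of both regrets. Let the minimizers lie in a ball of radius $R$, and let the optimality gap vary at rate at most $\delta$. For a family of polynomial scalings that contains those of Sun and Hu, the worst-case static and dynamic regrets grow like $\delta\int_0^Te^{-\alpha_t}dt$ and $R\sqrt{\delta}\int_0^Te^{-(\alpha_t+\beta_t)/2}dt$. Both leading constants are exact in every dimension $n\geq2$. In particular, the dynamic regret is bounded if and only if $e^{\alpha_t+\beta_t}$ grows faster than $t^2$. The rates are optimal, up to an absolute factor, among all algorithms that move no more than OCT-NAG. We also give a feedback scaling whose dynamic regret is at most $\frac{c}{\sigma}$ under only one of the four assumptions of Sun and Hu, and whose movement is nearly minimal for smooth costs. Finally, the distributed version of the method is shown to achieve a constant dynamic regret at every agent.
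\end{abstract}

\section{Introduction}

Many problems in control, signal processing and learning require a convex cost to be minimized from its gradients. For a fixed smooth cost, the accelerated method of Nesterov \cite{nesterov} has the optimal rate. Its continuous-time limit is a second-order differential equation \cite{su}, which belongs to the family generated by the Bregman Lagrangian \cite{wibisono}. The members of this family are indexed by two scaling functions $\alpha_t$ and $\beta_t$.

In online optimization the cost changes with time, and an algorithm is judged by its regret. The static regret compares the algorithm with the best fixed decision. The dynamic regret compares it with the minimizer at each instant, and is never smaller. In discrete time, dynamic regret bounds grow with the path length of the minimizers \cite{zinkevich} or with the total variation of the costs \cite{besbes}. For smooth convex costs on a compact set that vary by $\delta$ per round, Kamijima, Marumo and Takeda \cite{kamijima} recently proved that the proximal gradient method has a worst-case asymptotic gap of order $\delta^{1/2}$, and that an accelerated method achieves $O(\delta^{2/3})$. The resulting dynamic regret bounds are linear in the horizon.

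Continuous time allows smaller regrets \cite{kwon}. The gradient flow with a fixed gain has a constant static regret for arbitrary convex costs \cite{paternain}. Sun and Hu \cite{sunhu} introduced OCT-NAG, the online version of the Bregman Lagrangian dynamics. Their main theorem bounds its static regret by $\frac{c}{\sigma}$, where $\sigma$ is a gain, for scalar problems under four boundedness assumptions. Their dynamic regret bound is $O(T)$. They observed in simulation that a growing gain tracks better, but their analysis gave no better bound for it. Prediction-correction flows track the minimizer exactly, but they use strong convexity, Hessians and time derivatives of the gradient \cite{fazlyab}.

For networks of agents, continuous-time methods have been designed both for tracking \cite{rahili} and for small static regret \cite{plzr}. The distributed method DOCT-NAG of \cite{sunhu} is stated there to have an $O(\sqrt T)$ static regret and an $O(T)$ dynamic regret.

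These results lead to the following questions. \textit{Can the constant regret of OCT-NAG hold against the moving minimizer, for costs that are merely convex? Which scalings and which assumptions does this require? Could another algorithm do better with the same amount of movement?}

We consider the scalings $e^{\beta_t}\sim t^m$ and $e^{\alpha_t+\beta_t}\sim\sigma t^p$ with $p\geq0$ and $m<p/2$. The main theorem of \cite{sunhu} is the case $p=0$, $m<-1$. Our contributions are the following.

(1) We determine the worst-case static and dynamic regrets of OCT-NAG, with exact leading constants for $n\geq2$ and within a factor of $4$ for $n=1$ (Theorems \ref{th:static}, \ref{th:dynamic} and \ref{th:lower}). The static regret is bounded if and only if $p-m>1$. The dynamic regret is of order $T^{1-p/2}$ for $p<2$, of order $\log T$ for $p=2$, and bounded for $p>2$. No strong convexity, Lipschitz gradient, compact domain or path-length bound is used. For $p=0$, the dependence on $\sqrt\delta$ is the counterpart of the $\delta^{1/2}$ law in \cite{kamijima}.

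(2) We prove a lower bound for every trajectory with a given movement budget, even one that knows the costs in advance (Theorem \ref{th:move}). OCT-NAG matches it up to an absolute factor for all $p\in[0,2]$. A bounded dynamic regret can be guaranteed with trajectory length $O(T^{2+\varepsilon})$, but not with length $O(T^2)$.

(3) We design a feedback scaling for which the bound $\frac{c}{\sigma}$ holds for the dynamic regret, assuming only that the minimizers are bounded (Theorem \ref{th:feedback}). For smooth costs, its trajectory length adapts to the unknown variation and nearly meets the limit in (2). The law uses the dead-zone idea of adaptive $\lambda$-tracking \cite{ilchmann}. Closed-loop scalings for a fixed cost were studied in \cite{attouch}.

(4) Under the assumptions of \cite{sunhu}, DOCT-NAG with a suitable scaling has constant static and dynamic regrets at every agent (Theorem \ref{th:dis}).

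Section \ref{S2} collects the tools. Sections \ref{S3} and \ref{S4} treat the centralized and the distributed method. Section \ref{S5} constructs the worst-case examples, and Section \ref{S6} concludes.

\section{Notations and Preliminaries}\label{S2}

\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_R$ for the closed ball of radius $R$ about the origin, $1_N$ for the all-ones vector, and $(c)_+=\max\{c,0\}$. Time starts at $0$. The constant $C$ may change from line to line. It may depend on the costs, the parameters and the trajectory, but never on $t$ or $T$.

\textbf{Graph Theory}: Let $\mathcal G$ be a connected undirected graph on $N\geq2$ vertices, with weights $w_{ij}$ and Laplacian $L$. Let $\lambda_2>0$ be the second smallest eigenvalue of $L$, and $\tilde L=L\otimes I_n$. If $\mathbf x\in\mathbb R^{Nn}$ has blocks $\mathbf x_i$ with mean $\bar{\mathbf x}$, then
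\begin{equation}
\|\mathbf x_i-\mathbf x_j\|^2\leq2\sum_k\|\mathbf x_k-\bar{\mathbf x}\|^2\leq\frac{2}{\lambda_2}\mathbf x^T\tilde L\mathbf x.\label{graph}
\end{equation}

\textbf{Convex Optimization}: We repeatedly use the inequality $f(x)-f(z)\leq\nabla f(x)^T(x-z)$ for differentiable convex $f$.

\textbf{Differential Equations}: An equation with a continuous right-hand side has maximal solutions, and a maximal solution with a finite lifetime leaves every compact subset of the state space \cite{hartman}. Our upper bounds hold for every maximal solution, so uniqueness is not needed. Differential inequalities hold almost everywhere. Barbalat's lemma \cite{khalil} states that if a function has a finite limit at $+\infty$ (or $-\infty$) and a uniformly continuous derivative, then the derivative tends to zero there.

\begin{lemma}\label{lem:weight}
Let $\psi\geq0$ be $C^1$ and nonincreasing on $[t_0,T]$. If $\int_{t_0}^t\phi\leq M$ for all $t\in[t_0,T]$, then $\int_{t_0}^T\psi\phi\leq M\psi(t_0)$. In particular, $-\int_{t_0}^T\psi\dot Y\leq\psi(t_0)Y(t_0)$ for every absolutely continuous $Y\geq0$.
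\end{lemma}
\begin{IEEEproof}
With $S(t)=\int_{t_0}^t\phi$, the integral equals $\psi(T)S(T)+\int_{t_0}^T(-\dot\psi)S\leq M\psi(t_0)$.
\end{IEEEproof}

\section{Online Continuous-Time Nesterov Accelerated Gradient}\label{S3}

\subsection{Problem Formulation and Regrets}

The problem at time $t$ is to minimize a differentiable convex function $f_t$ over $\mathbb R^n$. Throughout, $f_t(x)$ and $\nabla f_t(x)$ are jointly continuous in $(t,x)$. Write $f_t^*=\min f_t$ and $h_t=f_t-f_t^*$. For a trajectory $x(t)$, put $\Delta(t)=h_t(x(t))$ and
\begin{align}
\mathcal R_s(T,z)&=\int_0^T\big(f_t(x(t))-f_t(z)\big)dt,\\
\mathcal R_d(T)&=\int_0^T\Delta(t)dt,\qquad\Lambda(T)=\int_0^T\|\dot x\|dt.
\end{align}
The static regret is $\mathcal R_s(T)=\sup_z\mathcal R_s(T,z)$, and a point $\tilde x(T)$ attaining the supremum is an offline minimizer. The dynamic regret is $\mathcal R_d(T)$, and $\Lambda(T)$ is the length of the trajectory. Note that $\mathcal R_s(T)\leq\mathcal R_d(T)$.

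\subsection{Algorithm Design}

OCT-NAG \cite{sunhu} is the equation
\begin{equation}
\ddot x+(e^{\alpha_t}-\dot\alpha_t)\dot x+e^{2\alpha_t+\beta_t}\nabla f_t(x)=0.\label{alg}
\end{equation}
Put $a=e^{\alpha_t}$, $b=e^{\beta_t}$, $\gamma=ab$ and $g=\nabla f_t(x(t))$. In the variables $u=\dot x/a$ and $y=x+u$, it becomes
\begin{equation}
\dot x=au,\qquad\dot u=-au-\gamma g,\qquad\dot y=-\gamma g.\label{sys}
\end{equation}

Let $s=t+s_0$. Except in Section \ref{S3fb}, we use the scaling
\begin{equation}
e^{\beta_t}=s^m,\qquad e^{\alpha_t+\beta_t}-\dot\beta_te^{\beta_t}=\sigma s^p,\label{scaling}
\end{equation}
where $\sigma,s_0>0$, $p\geq0$, $m<p/2$ and $\sigma s_0^{p-m+1}>-m$. This covers the scalings in all the theorems of \cite{sunhu}. It gives
\[
a=\sigma s^{p-m}+m/s>0,\qquad\gamma=\sigma s^p+ms^{m-1}>0.
\]
Both functions are eventually increasing, their logarithmic derivatives are $O(1/s)$, and $a\to\infty$. Hence for every $\eta\in(0,1]$ there is a $t_0$ such that
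\begin{equation}
0\leq\dot a/a\leq\eta a,\qquad0\leq\dot\gamma/\gamma\leq\eta a\qquad(t\geq t_0).\label{slow}
\end{equation}
This implies $|\dot\beta_t|\leq\eta a$ for $t\geq t_0$. The regrets will be governed by
\begin{equation}
J_s(T)=\int_0^T\frac{dt}{a},\qquad J_d(T)=\int_0^T\frac{dt}{\sqrt\gamma}.\label{J}
\end{equation}
The first is bounded if and only if $p-m>1$, and the second if and only if $p>2$. Since $m<p/2$, we also have
\begin{equation}
\sqrt\gamma/a\to0\quad\text{as }t\to\infty.\label{over}
\end{equation}

\subsection{Static Regret}

The analysis uses two assumptions, with constants $R,\delta>0$ that the algorithm does not need to know.

\begin{assumption}\label{A1}
For every $t$, the set of minimizers of $f_t$ is nonempty and contained in $\mathcal B_R$.
\end{assumption}

\begin{assumption}\label{A2}
$|h_t(x)-h_{t'}(x)|\leq\delta|t-t'|$ for all $x,t,t'$.
\end{assumption}

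\begin{remark}
The four assumptions of \cite{sunhu} bound the minimizers, the offline minimizers, the costs on bounded sets, and $\partial_tf_t$. The first is Assumption \ref{A1}. The last implies Assumption \ref{A2} with $\delta=2\sup|\partial_tf_t|$. Under our assumptions the minimizers may jump, and may have infinite path length on a finite interval.
\end{remark}

By Assumption \ref{A2}, $\Delta$ is locally Lipschitz and
\begin{equation}
\dot\Delta\leq g^T\dot x+\delta.\label{chain}
\end{equation}
Define
\[
E=\Delta+\frac{\|u\|^2}{2b},\qquad P=\frac{\|\dot x\|^2}{\gamma}=\frac{a\|u\|^2}{b}.
\]
By (\ref{sys}) and (\ref{chain}), the terms containing $g$ cancel and
\begin{equation}
\dot E\leq\delta-\Big(1+\frac{\dot\beta_t}{2a}\Big)P.\label{energy}
\end{equation}
In particular $\dot E\leq\delta+|\dot\beta_t|E$. Thus $u$, and then $x$, is bounded on bounded intervals, and every maximal solution is global.

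For a fixed $z$, convexity, (\ref{sys}) and (\ref{chain}) give
\begin{align}
f_t(x)-f_t(z)&\leq g^T(y-z)-g^T\dot x/a\notag\\
&\leq-\frac{1}{2\gamma}\frac{d}{dt}\|y-z\|^2+\frac{\delta-\dot\Delta}{a}.\label{staticineq}
\end{align}
Take $t_0$ from (\ref{slow}) with $\eta=1$. On $[0,t_0]$, bound the left side by $\Delta$. On $[t_0,T]$, apply Lemma \ref{lem:weight} with the weights $1/\gamma$ and $1/a$. This yields
\[
\mathcal R_s(T,z)\leq\mathcal R_d(t_0)+\frac{\|y(t_0)-z\|^2}{2\gamma(t_0)}+\frac{\Delta(t_0)}{a(t_0)}+\delta J_s(T),
\]
and we have proved the following.

\begin{theorem}\label{th:static}
Let Assumptions \ref{A1} and \ref{A2} hold. Every maximal solution of (\ref{alg}), (\ref{scaling}) is global, and for all $z$ and $T$,
\begin{equation}
\mathcal R_s(T,z)\leq\delta J_s(T)+C(1+\|z\|^2),
\end{equation}
with $C$ independent of $z$. If the offline minimizers exist and are bounded, then $\mathcal R_s(T)\leq\delta J_s(T)+C$.
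\end{theorem}

\subsection{Dynamic Regret}

Fix $\eta\in(0,1]$ and $t_0$ as in (\ref{slow}). Integrating (\ref{energy}) gives
\begin{equation}
\frac{\|u(t)\|^2}{2b(t)}+\int_{t_0}^tP\leq M+D(t-t_0)\qquad(t\geq t_0)\label{EB}
\end{equation}
with $M=2E(t_0)$ and $D=\delta/(1-\eta/2)$. Since $\|\dot x\|=\sqrt{\gamma P}$, the Cauchy--Schwarz inequality shows that
\begin{equation}
\Lambda(T)\leq\Lambda(t_0)+\Big((M+DT)\int_0^T\gamma\Big)^{1/2}.\label{length}
\end{equation}

Let $x_t^*$ be the minimizer of $f_t$ of least norm. It is measurable in $t$, being the pointwise limit of the minimizers of $f_t+\frac1k\|\cdot\|^2$, which are continuous in $t$. It need not be continuous. We therefore compare $x(t)$ with an average of the \emph{future} minimizers:
\begin{equation}
z(t)=\int_t^\infty\pi_t(\tau)x_\tau^*d\tau,\qquad\pi_t(\tau)=a(\tau)e^{-\int_t^\tau a}.\label{z}
\end{equation}
The kernel $\pi_t$ is a probability density, so $\|z\|\leq R$. It is chosen so that
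\begin{equation}
az-\dot z=ax_t^*.\label{zode}
\end{equation}
Assumption \ref{A2} gives $h_t(x_\tau^*)\leq\delta(\tau-t)$. By Jensen's inequality and the monotonicity of $a$, for $t\geq t_0$,
\begin{align}
h_t(z(t))&\leq\delta\int_t^\infty(\tau-t)\pi_t(\tau)d\tau\notag\\
&=\delta\int_t^\infty e^{-\int_t^\tau a}d\tau\leq\frac{\delta}{a(t)}.\label{zgap}
\end{align}
The regret against $z$ is bounded by the next lemma. It needs no bound on $x$ or $g$, and it will be used again in Section \ref{S4}.

\begin{lemma}\label{lem:main}
Let $a,\gamma$ satisfy (\ref{slow}), and let $b=\gamma/a$. Let $(x,u)$ solve (\ref{sys}) for some continuous input $g$, and suppose that (\ref{EB}) holds for some $M,D\geq0$. Define $z$ by (\ref{z}) from any measurable $x_t^*\in\mathcal B_R$. Then, for $T\geq t_0$,
\begin{align*}
\int_{t_0}^Tg^T(x-z)dt\leq{}&(1+\eta)R\sqrt D\,J_d(T)\\
&+C\big(1+\sqrt{J_d(T)}+J_s(T)\big).
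\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $g^T(x-z)=g^Ty-g^Tu-g^Tz$. The first term is $-\frac{1}{2\gamma}\frac{d}{dt}\|y\|^2$, and its integral is at most $C$ by Lemma \ref{lem:weight}. In the other two, substitute $-g=(\dot u+au)/\gamma$. By (\ref{slow}) and (\ref{zode}),
\begin{align*}
-g^Tu&=\frac{d}{dt}\frac{\|u\|^2}{2\gamma}+\Big(a+\frac{\dot\gamma}{2\gamma}\Big)\frac{\|u\|^2}{\gamma}
\leq\frac{d}{dt}\frac{\|u\|^2}{2\gamma}+\frac{3P}{2a},\\
-g^Tz&=\frac{d}{dt}\frac{u^Tz}{\gamma}+\frac{a\,u^Tx_t^*}{\gamma}+\frac{\dot\gamma}{\gamma^2}u^Tz\\
&\leq\frac{d}{dt}\frac{u^Tz}{\gamma}+(1+\eta)R\sqrt{P/\gamma}.
\end{align*}
By (\ref{EB}), Lemma \ref{lem:weight} applies to $\phi=P-D$. With the weights $1/a$ and $1/\sqrt\gamma$ it gives
\[
\int_{t_0}^T\frac Pa\leq C+DJ_s(T),\qquad\int_{t_0}^T\frac{P}{\sqrt\gamma}\leq C+DJ_d(T).
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\int_{t_0}^T\sqrt{P/\gamma}&\leq\sqrt{(C+DJ_d(T))J_d(T)}\\
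&\leq\sqrt D\,J_d(T)+C\sqrt{J_d(T)}.
\end{align*}
The boundary terms at $t_0$ are constants. Since $u^Tz\leq(\|u\|^2+R^2)/2$, those at $T$ sum to at most
\[
\frac{\|u(T)\|^2}{\gamma(T)}+C\leq\frac{2(M+D(T-t_0))}{a(T)}+C\leq2DJ_s(T)+C.
\]
Adding these estimates proves the lemma.
\end{IEEEproof}

By convexity and (\ref{zgap}), $\Delta\leq g^T(x-z)+\delta/a$ for $t\geq t_0$. Hence
\begin{align*}
\mathcal R_d(T)\leq{}&\frac{1+\eta}{\sqrt{1-\eta/2}}R\sqrt\delta\,J_d(T)\\
&+C\big(1+\sqrt{J_d(T)}+J_s(T)\big).
\end{align*}
By (\ref{over}), the last term is at most a constant plus an arbitrarily small multiple of $J_d(T)$. Since $\eta$ is arbitrary, here and in (\ref{length}), we arrive at the following result.

\begin{theorem}\label{th:dynamic}
Let Assumptions \ref{A1} and \ref{A2} hold. For every solution of (\ref{alg}), (\ref{scaling}) and every $\varepsilon>0$, there is a $C$ such that, for all $T$,
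\begin{equation}
\mathcal R_d(T)\leq(1+\varepsilon)R\sqrt\delta\,J_d(T)+C.
\end{equation}
Thus $\mathcal R_d(T)$ is $O(T^{1-p/2})$ if $p<2$, is $O(\log T)$ if $p=2$, and is bounded if $p>2$. Moreover,
\begin{equation}
\limsup_{T\to\infty}\frac{\Lambda(T)}{T^{1+p/2}}\leq\sqrt{\frac{\sigma\delta}{1+p}}.\label{lengthrate}
\end{equation}
\end{theorem}

\begin{remark}
For $p=1$, the scaling that tracked best in the centralized simulations of \cite{sunhu}, the dynamic regret is $O(\sqrt T)$. For $p=0$ it can be linear, by Theorem \ref{th:lower}. This gives the separation between the two scalings that the analysis in \cite[Remark 5]{sunhu} did not provide. Table \ref{table} compares the bounds.
\end{remark}

\begin{table*}
\centering
\caption{Regret Bounds of Continuous-Time Gradient Methods for Convex Costs (Static Bounds Are for Bounded Comparators)}
\label{table}
\begin{tabular}{c|c|c|c|c}
\hline
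Algorithm & Reference & Static regret & Dynamic regret & Conditions\\
\hline
Gradient flow, fixed gain & \cite{paternain} & $O(1)$ & not treated & convexity\\
OCT-NAG, $p=0$, $m<-1$ & \cite{sunhu} & $c/\sigma$ & $O(T)$ & $n=1$, four boundedness assumptions\\
OCT-NAG, scaling (\ref{scaling}) & Theorems \ref{th:static}, \ref{th:dynamic}, \ref{th:lower} & $\delta J_s(T)+C$, sharp & $(1+\varepsilon)R\sqrt\delta J_d(T)+C$, sharp & Assumptions \ref{A1}, \ref{A2}\\
OCT-NAG, feedback scaling & Theorem \ref{th:feedback} & $c/\sigma$ & $c/\sigma$ & Assumption \ref{A1}\\
\hline
DOCT-NAG, $p=0$ & \cite{sunhu} & $O(\sqrt T)$ & $O(T)$ & Assumptions 5--10 of \cite{sunhu}\\
DOCT-NAG, $p>2$ & Theorem \ref{th:dis} & $O(1)$ & $O(1)$ & Assumptions \ref{A1}, \ref{A3}\\
\hline
\end{tabular}
\end{table*}

\subsection{Dynamic Regret under a Feedback Scaling}\label{S3fb}

We now drop Assumption \ref{A2} and let the observed gradient set the scaling. Fix $\sigma>0$ and $\theta\in(0,\frac12)$. Couple (\ref{sys}), where $a=\gamma/b$, with
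\begin{equation}
\begin{aligned}
\dot b&=-a\,(b\|g\|-1)_+,\\
\dot\gamma&=\sigma^{1-\theta}\gamma^{1+\theta}\Big(\|g\|-\frac{1}{\sigma(1+t)^2}\Big)_+,
\end{aligned}\label{feedback}
\end{equation}
and take $b(0)=1$, $\gamma(0)=\sigma$, $\dot x(0)=0$. The right-hand side is continuous on $\{b>0,\gamma>0\}$. The function $a$ is $C^1$, so $x$ still solves (\ref{alg}). Consider a maximal solution on $[0,T^*)$. Along it, $b\leq1$ is nonincreasing and $\gamma\geq\sigma$ is nondecreasing.

\emph{The momentum is bounded.} By (\ref{sys}) and (\ref{feedback}),
\begin{equation}
\frac{d}{dt}\|u\|\leq-a\|u\|+\gamma\|g\|\leq-a(\|u\|-1)-\dot b.\label{unorm}
\end{equation}
So $\|u\|+b$ starts at $1$ and cannot increase while it exceeds $2$. Hence $\|u\|\leq2$.

\emph{Only $\gamma$ could escape in finite time.} Suppose that $T^*<\infty$. By Assumption \ref{A1}, $f_t^*=\min_{\mathcal B_R}f_t$ is continuous in $t$, and
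\[
\mu=\min\{h_t(w):0\leq t\leq T^*,\ \|w\|=R+1\}>0.
\]
Convexity along the segment from $x_t^*$ to $w$ gives $h_t(w)\geq\mu(\|w\|-R)/(2R+1)$ for $\|w\|\geq R+1$. Thus there is an $R_1$ such that $f_t(w)\geq\max_{\mathcal B_2}f_t$ whenever $\|w\|\geq R_1$ and $t\leq T^*$. If $\|y\|\geq R_1+2$, then $\|x\|\geq R_1$ and
\[
\frac12\frac{d}{dt}\|y\|^2=-\gamma g^T(x+u)\leq-\gamma\big(f_t(x)-f_t(-u)\big)\leq0.
\]
Therefore $y$ and $x$ are bounded, and $\|g\|\leq G$ on $[0,T^*)$ for some $G\geq1$. Since $\dot b=0$ when $b\leq1/G$, the function $b$ has a limit $b_*\geq1/G$. By maximality, $\gamma\to\infty$ as $t\to T^*$.

\emph{The gain does not escape.} Let $\tau=\int_0^ta$. Since $\dot\gamma/\gamma\leq G\gamma\leq Ga$, we have $\tau\to\infty$ as $t\to T^*$. With primes denoting $d/d\tau$,
\[
x'=u,\qquad u'=-u-b_*\nabla f_{T^*}(x)+o(1),
\]
because $\nabla f_t(x)$ is uniformly continuous on compact sets. Take any $\tau_j\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the shifts $(x,u)(\tau_j+\cdot)$ converges locally uniformly to a bounded solution, defined on all of $\mathbb R$, of
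\[
\bar x'=\bar u,\qquad\bar u'=-\bar u-b_*\nabla f_{T^*}(\bar x).
\]
The function $H=b_*h_{T^*}(\bar x)+\frac12\|\bar u\|^2$ is bounded and nonnegative, and $H'=-\|\bar u\|^2$. Barbalat's lemma, applied first to $H$ and then to $\bar u$, shows that $\bar u\to0$ and $\bar u'\to0$ at $-\infty$. Hence $\nabla f_{T^*}(\bar x)\to0$ there. Since $h_{T^*}(\bar x)\leq\|\nabla f_{T^*}(\bar x)\|(\|\bar x\|+R)$, it follows that $H(-\infty)=0$. So $H\equiv0$, and $\nabla f_{T^*}(\bar x(0))=0$.

The sequence $\tau_j$ was arbitrary, so $g\to0$ as $t\to T^*$. Then $\dot\gamma=0$ near $T^*$ by (\ref{feedback}), which contradicts $\gamma\to\infty$. Thus $T^*=\infty$.

\emph{The regret.} The law for $\gamma$ gives
\[
\int_0^\infty\|g\|dt\leq\frac1\sigma+\sigma^{\theta-1}\int_\sigma^\infty\frac{d\gamma}{\gamma^{1+\theta}}=\frac{1+1/\theta}{\sigma}.
\]
Moreover,
\[
\Delta\leq g^T(y-u-x_t^*)\leq-\frac1{2\gamma}\frac{d}{dt}\|y\|^2+(R+2)\|g\|.
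\]
Since $y(0)=x(0)$, Lemma \ref{lem:weight} yields (\ref{fbregret}) below.

\emph{The movement.} Suppose in addition that, for a constant $\ell$ and a nondecreasing $C^1$ function $V$ with $V(0)=0$,
\begin{equation}
\begin{aligned}
\|\nabla f_t(w)-\nabla f_t(w')\|&\leq\ell\|w-w'\|,\\
|h_t(w)-h_{t'}(w)|&\leq|V(t)-V(t')|
\end{aligned}\label{smooth}
\end{equation}
for all $w,w',t,t'$. Using $b\leq1$, $\dot b\leq0$ and $\|\nabla f_t(y)-g\|\leq\ell\|u\|$, we get
\begin{align*}
\frac{d}{dt}\Big(b\Delta+\frac12\|u\|^2\Big)&\leq\dot V-a\|u\|^2\leq\dot V-\gamma\|u\|^2,\\
\frac{d}{dt}h_t(y)&\leq\dot V-\frac\gamma2\|g\|^2+\frac{\ell^2}{2}\gamma\|u\|^2.
\end{align*}
Integrating both gives $\int_0^T\gamma\|g\|^2\leq(2+\ell^2)(\Delta(0)+V(T))$. With $Z=1+T(1+V(T))$, it follows that $\int_0^T\sqrt\gamma\|g\|\leq C\sqrt Z$. By (\ref{feedback}), $\frac{d}{dt}\gamma^{1/2-\theta}\leq\sigma^{1-\theta}\sqrt\gamma\|g\|$, so $\gamma(T)\leq CZ^{1/(1-2\theta)}$. Finally, the first inequality of (\ref{unorm}) gives $\Lambda(T)\leq\int_0^T\gamma\|g\|\leq C\sqrt{\gamma(T)Z}$.

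The next theorem summarizes this analysis.

\begin{theorem}\label{th:feedback}
Let Assumption \ref{A1} hold. Every maximal solution of (\ref{alg}) with the scaling (\ref{feedback}) is global, and for all $T$,
\begin{equation}
\begin{gathered}
\mathcal R_s(T)\leq\mathcal R_d(T)\leq\frac c\sigma,\\
c=\frac12\|x(0)\|^2+(R+2)\Big(1+\frac1\theta\Big).
\end{gathered}\label{fbregret}
\end{equation}
If (\ref{smooth}) also holds, then
\begin{equation}
\Lambda(T)\leq C\big(1+T(1+V(T))\big)^{\frac{1-\theta}{1-2\theta}}.
\end{equation}
\end{theorem}

\begin{remark}
The bound (\ref{fbregret}) has the form of \cite[Theorem 1]{sunhu}, but it holds for the dynamic regret, in every dimension, and without three of the four assumptions. It covers, for example, $f_t(x)=\|x-r(t)\|^4$ for any bounded continuous curve $r$. The law uses none of $R$, $\ell$ and $V$. When $V(T)=\delta T$, the length is $O(T^{2+\varepsilon})$ for small $\theta$, and Section \ref{S5move} shows that the exponent $2$ cannot be reached.
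\end{remark}

\section{Distributed Online Continuous-Time Nesterov Accelerated Gradient Method}\label{S4}

\subsection{Problem Formulation and Regrets}

Let $f_t=\sum_{i=1}^Nf_{i,t}$, where $f_{i,t}(x)$ is convex in $x$, is $C^1$ in $(t,x)$, and is observed only by agent $i$ of the graph $\mathcal G$. Agent $i$ holds an estimate $\mathbf x_i\in\mathbb R^n$, and $F_t(\mathbf x)=\sum_if_{i,t}(\mathbf x_i)$. The dynamic regret of agent $j$ is
\begin{equation}
\mathcal R_{d,j}(T)=\int_0^T\big(f_t(\mathbf x_j(t))-f_t^*\big)dt.
\end{equation}
Its average over $j$ is the network dynamic regret of \cite{sunhu}, which bounds the network static regret from above.

\subsection{Algorithm Design}

For a constant $k_1>0$, DOCT-NAG \cite{sunhu} is
\begin{align}
\ddot{\mathbf x}_i&+(2e^{\alpha_t}-\dot\alpha_t)\dot{\mathbf x}_i+e^{2\alpha_t+\beta_t}\nabla f_{i,t}(\mathbf x_i)\notag\\
&+k_1e^{2\alpha_t}\sum_jw_{ij}(\mathbf x_i-\mathbf x_j)=0.\label{algd}
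\end{align}
We use the scaling (\ref{scaling}), Assumption \ref{A1} for the sum $f_t$, and the following condition.

\begin{assumption}\label{A3}
There are constants $\delta,\varrho,G>0$ and $q\geq0$ such that, for all arguments,
\begin{gather*}
|\partial_tF_t(\mathbf x)|\leq\delta/2,\qquad F_t(0)-F_t(\mathbf x)\leq\varrho,\\
\|\nabla f_{i,t}(x)\|\leq G(1+t+\|x\|)^q.
\end{gather*}
\end{assumption}

\begin{remark}
This follows from the assumptions of \cite{sunhu}. The first bound is Assumption 9 there, and the second follows from Assumptions 7 and 8. Assumption 10 there bounds $\|\nabla f_{i,\tau}\|$ polynomially in $\tau$ on the ball of radius $\sqrt\tau+1$. For a unit vector $w$, we have $\nabla f_{i,t}(x)^Tw\leq f_{i,t}(x+w)-f_{i,t}(x)$. The right side is a difference of two values of $F_t$, so it is $\delta$-Lipschitz in $t$. Comparing it with its value at time $\tau=1+\|x\|^2$ gives the third bound.
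\end{remark}

\subsection{Static and Dynamic Regrets}

Define
\[
Q=\frac{k_1}{2b}\mathbf x^T\tilde L\mathbf x,\qquad\Phi_t(\mathbf x)=F_t(\mathbf x)-F_t(0)+\varrho+Q.
\]
Then $\Phi_t\geq Q\geq0$ and $\partial_t\Phi_t\leq\delta+|\dot\beta_t|Q$. Equation (\ref{algd}) is the system (\ref{sys}) with input $\mathbf g=\nabla\Phi_t(\mathbf x)$ and coefficients $\hat a=2a$, $\hat b=b/4$, $\hat\gamma=\gamma/2$. Define $\mathbf u$, $\mathbf y$ and $\hat P$ from these coefficients, and let $\hat E=\Phi_t(\mathbf x)+\|\mathbf u\|^2/(2\hat b)$. As in (\ref{energy}),
\begin{equation}
\frac{d\hat E}{dt}\leq\delta+|\dot\beta_t|Q-\Big(1+\frac{\dot\beta_t}{2\hat a}\Big)\hat P\leq\delta+|\dot\beta_t|\hat E,\label{energyd}
\end{equation}
so maximal solutions are global. Choose $t_0$ so that $\hat a,\hat\gamma$ satisfy (\ref{slow}) with $\eta=1$.

We first control the penalty $Q$. Convexity gives $\mathbf g^T\mathbf x\geq F_t(\mathbf x)-F_t(0)+2Q\geq2Q-\varrho$. On the other hand, the computation in (\ref{staticineq}) and $|\dot\beta_t|\leq\hat a$ give, for $t\geq t_0$,
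\[
\mathbf g^T\mathbf x\leq-\frac1{2\hat\gamma}\frac{d}{dt}\|\mathbf y\|^2+\frac1{\hat a}\Big(\delta-\frac{d}{dt}\Phi_t(\mathbf x)\Big)+Q.
\]
By Lemma \ref{lem:weight}, $\int_{t_0}^tQ\leq C(1+t-t_0)$. Since $\dot\beta_t$ is bounded, integrating (\ref{energyd}) now shows that (\ref{EB}) holds for this system with some $M$ and $D$. In particular, (\ref{length}) gives
\begin{equation}
\|\mathbf x(t)\|\leq Cs^{1+p/2}.\label{growth}
\end{equation}

Apply Lemma \ref{lem:main} to the path $1_N\otimes x_t^*$, whose norm is at most $\sqrt NR$. Its average (\ref{z}) has the form $1_N\otimes z$, where the penalty vanishes. The sum $f_t$ satisfies Assumption \ref{A2}, so (\ref{zgap}) gives $F_t(1_N\otimes z)\leq f_t^*+\delta/\hat a$. By the convexity of $\Phi_t$ and (\ref{over}),
\begin{equation}
\int_{t_0}^T\big(F_t(\mathbf x)+Q-f_t^*\big)dt\leq C(1+J_d(T)).\label{penalized}
\end{equation}
It remains to pass to a single agent. By convexity, (\ref{graph}), (\ref{growth}) and Assumption \ref{A3},
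\begin{align*}
f_t(\mathbf x_j)-F_t(\mathbf x)&\leq\sum_i\|\nabla f_{i,t}(\mathbf x_j)\|\,\|\mathbf x_j-\mathbf x_i\|\\
&\leq Cs^{q(1+p/2)}\sqrt{bQ}\\
&\leq Q+Cs^{q(2+p)+m}.
\end{align*}
The last term is integrable when $m<-1-q(2+p)$. Together with (\ref{penalized}), this proves the following.

\begin{theorem}\label{th:dis}
Let Assumptions \ref{A1} and \ref{A3} hold, and use (\ref{scaling}) with $m<-1-q(2+p)$. Every maximal solution of (\ref{algd}) is global, and for every agent $j$ and all $T$,
\begin{equation}
\mathcal R_{d,j}(T)\leq C(1+J_d(T)).
\end{equation}
If $p>2$, the dynamic regret of every agent is bounded independently of $T$, and hence so is its static regret.
\end{theorem}

\section{Worst-Case Examples}\label{S5}

All examples are linear near the origin and have a fixed quadratic wall. Let $0<r<R$, and let $\xi(t)\in\mathbb R^n$ be smooth and bounded. Fix a smooth convex function $\Gamma$ with $\Gamma(c)=(c)_+$ for $|c|\geq1$. Then $0\leq\Gamma'\leq1$ and $\Gamma(c)\geq c$. Put
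\begin{equation}
\begin{aligned}
f_t(w)&=W(w)+\Gamma\big(\xi(t)^Tw-W(w)\big),\\
W(w)&=K\Big(\|w\|^2-\frac{r^2+R^2}{2}\Big).
\end{aligned}\label{example}
\end{equation}
This cost is convex, because $(c_1,c_2)\mapsto c_2+\Gamma(c_1-c_2)$ is convex and nondecreasing in each argument. Choose $K$ so large that, whenever $\|\xi\|\leq\sup_t\|\xi(t)\|$, the quantity $\xi^Tw-W(w)$ is at least $1$ on $\mathcal B_r$ and at most $-1$ for $\|w\|\geq R$. Three properties follow.

(P1) $f_t(w)\geq\xi(t)^Tw$ everywhere. On $\mathcal B_r$, equality holds and $\nabla f_t=\xi(t)$.

(P2) For $\|w\|\geq R$, we have $f_t(w)=W(w)>0=f_t(0)$. So all minimizers and all offline minimizers lie in $\mathcal B_R$. The Hessians are uniformly bounded, and so are the costs on bounded sets.

(P3) For every $w$, the value $f_t(w)$ is $R$-Lipschitz in $\xi(t)$. By rotation invariance, $f_t^*$ is an $R$-Lipschitz function of $\|\xi(t)\|$ alone. So Assumption \ref{A2} holds if
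\begin{equation}
R\big(\mathrm{Lip}(\xi)+\mathrm{Lip}(\|\xi\|)\big)\leq\delta,\label{lip}
\end{equation}
where $\mathrm{Lip}$ is the Lipschitz constant in $t$. In particular, $2R\,\mathrm{Lip}(\xi)\leq\delta$ suffices.

Under (\ref{lip}), the example also satisfies all four assumptions of \cite{sunhu}. Below, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and $t_1$ is a large time.

\subsection{OCT-NAG}

We prescribe a circular trajectory and solve for the gradient that produces it. Let $n\geq2$, and identify a plane in $\mathbb R^n$ with $\mathbb C$. Fix $\nu>0$ with $\nu^2<\delta r/R$, and put
\begin{gather*}
\omega=\frac\nu r\sqrt\gamma,\qquad\varphi=\int_0^t\omega,\qquad\rho=r\chi(t/t_1),\\
X=\rho e^{\ii\varphi},\qquad\xi=\zeta e^{\ii\varphi},
\end{gather*}
where
\begin{equation}
\zeta=\frac{\omega^2\rho-\ddot\rho-2\ii\omega\dot\rho-\ii\dot\omega\rho-(a-\dot\alpha_t)(\dot\rho+\ii\omega\rho)}{a\gamma}.\label{zeta}
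\end{equation}
Differentiating $X$ twice shows that
\begin{equation}
\ddot X+(a-\dot\alpha_t)\dot X+a\gamma\xi=0.\label{Xeq}
\end{equation}

We have $\zeta=0$ for $t\leq t_1$. For $t\geq t_1$, the $k$th derivative of $\rho$ is $O(s^{-k})$. The $k$th derivatives of $a$, $\gamma$ and $\omega$ are $O(s^{-k})$ times the functions themselves, and $a,\gamma$ are bounded away from zero. Hence, uniformly in large $t_1$,
\begin{equation}
\begin{aligned}
\zeta&=\chi(t/t_1)\Big(\frac{\nu^2}{ra}-\frac{\ii\nu}{\sqrt\gamma}\Big)+O\Big(\frac1{s\sqrt\gamma}\Big),\\
\dot\zeta&=O(1/s).
\end{aligned}\label{zetaasym}
\end{equation}
In particular $\xi$ is bounded. Now $\|\xi\|=|\zeta|$ and $\|\dot\xi\|\leq\omega|\zeta|+|\dot\zeta|$. By (\ref{over}) and (\ref{zetaasym}), as $t_1\to\infty$,
\[
\mathrm{Lip}(\xi)\leq\nu^2/r+o(1),\qquad\mathrm{Lip}(\|\xi\|)=o(1).
\]
So (\ref{lip}) holds for large $t_1$. Since $X$ stays in $\mathcal B_r$, (P1) and (\ref{Xeq}) show that $X$ solves (\ref{alg}) for the cost (\ref{example}), with $X(0)=\dot X(0)=0$. It is the only such solution, because the gradient is Lipschitz.

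For $t\geq2t_1$ we have $\rho=r$, and (\ref{zeta}) gives $\mathrm{Re}\,\zeta=\nu^2/(ra)$ exactly. Comparing $X$ with the points $0$ and $\ii X$ of $\mathcal B_r$, we find
\begin{align}
f_t(X)-f_t(0)&=r\,\mathrm{Re}\,\zeta=\nu^2/a,\label{lows}\\
f_t(X)-f_t(\ii X)&=r(\mathrm{Re}\,\zeta-\mathrm{Im}\,\zeta)\notag\\
&\geq\frac{r\nu}{\sqrt\gamma}\big(1-O(1/s)\big).\label{lowd}
\end{align}
We may take $r$ arbitrarily close to $R$ and $\nu^2$ arbitrarily close to $\delta$.

For $n=1$, take $\nu^2<\delta r/(2R)$ instead, and build two scalar costs (\ref{example}) from $\mathrm{Re}\,\xi$ and $\mathrm{Im}\,\xi$. Both satisfy (\ref{lip}) for large $t_1$. Since (\ref{Xeq}) has real coefficients, their trajectories are $\mathrm{Re}\,X$ and $\mathrm{Im}\,X$. Their losses against the corresponding components of $0$ and $\ii X$ add up to (\ref{lows}) and (\ref{lowd}). So one of the two carries at least half of each integral, and $\nu^2$ can be taken close to $\delta/2$. This establishes the following.

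\begin{theorem}\label{th:lower}
Fix a scaling (\ref{scaling}), constants $R,\delta>0$ and $\varepsilon\in(0,1)$, and let $x(0)=\dot x(0)=0$. If $n\geq2$, there is a smooth cost satisfying Assumptions \ref{A1} and \ref{A2}, with offline minimizers in $\mathcal B_R$, on which OCT-NAG satisfies, for all $T$,
\begin{align}
\mathcal R_s(T)&\geq(1-\varepsilon)\,\delta J_s(T)-C,\\
\mathcal R_d(T)&\geq(1-\varepsilon)R\sqrt\delta\,J_d(T)-C.
\end{align}
If $n=1$, there are two such costs, and the larger of their regrets satisfies each bound with the leading term divided by $4$.
\end{theorem}

\begin{remark}
The leading constants in Theorems \ref{th:static} and \ref{th:dynamic} are therefore exact for $n\geq2$. In every dimension, a bounded static regret is guaranteed if and only if $p-m>1$, and a bounded dynamic regret if and only if $p>2$. For $p=0$, the condition $m<-1$ of \cite{sunhu} is thus necessary. For $p=0$ and $n\geq2$, the supremum of $\limsup_T\mathcal R_d(T)/T$ over all admissible costs equals $R\sqrt{\delta/\sigma}$.
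\end{remark}

\subsection{Arbitrary Algorithms}\label{S5move}

The bounded dynamic regrets above come with fast motion. We show that this cannot be avoided. Let $v(t)>0$ be smooth and nondecreasing, with $\dot v/v^2\to0$. Put
\[
r=\frac R2,\quad\kappa=\frac{\delta}{4R},\quad\omega=\frac{16v}{R},\quad\varphi=\int_0^t\omega,
\]
and let $\xi$ be a fixed unit vector times $\kappa\chi(t/t_1)\omega^{-1}\cos\varphi$. For large $t_1$ we have $\|\dot\xi\|\leq2\kappa$, so (\ref{lip}) holds. By (P1), $f_t^*\leq-r\|\xi\|$, and so
\begin{equation}
h_t(w)\geq\xi^Tw+r\|\xi\|\qquad(w\in\mathbb R^n).\label{gaplow}
\end{equation}

Let $x$ be any locally absolutely continuous path with
\begin{equation}
\Lambda(T)\leq\int_0^Tv\,dt+C\qquad\text{for all }T.\label{budget}
\end{equation}
Fix $T\geq t_2=2t_1$, and let $\Xi(t)=\int_t^T\xi$ for $t\in[t_2,T]$. Lemma \ref{lem:weight}, with $\psi=\omega^{-2}$ and $\phi=\pm\omega\cos\varphi$, gives $\|\Xi(t)\|\leq2\kappa\omega(t)^{-2}$. Integrate by parts, and apply the lemma with the same weight to $\phi=\|\dot x\|-v$:
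\begin{align*}
\int_{t_2}^T\xi^Tx&=\Xi(t_2)^Tx(t_2)+\int_{t_2}^T\Xi^T\dot x\\
&\geq-C-2\kappa\int_{t_2}^T\frac{v}{\omega^2}=-C-\frac{\kappa R}{8}\int_{t_2}^T\frac1\omega.
\end{align*}
Next, $|\cos\varphi|\geq(1+\cos2\varphi)/2$. The lemma with $\phi=-\omega\cos2\varphi$ therefore gives
\[
r\int_{t_2}^T\|\xi\|\geq\frac{\kappa R}{4}\int_{t_2}^T\frac1\omega-C.
\]
Inserting both estimates into (\ref{gaplow}) yields our last result.

\begin{theorem}\label{th:move}
Let $n\geq1$ and $R,\delta>0$, and let $v$ be as above. There is a smooth cost with uniformly Lipschitz gradients, satisfying Assumptions \ref{A1} and \ref{A2}, on which every path obeying (\ref{budget}) satisfies, for all $T$,
\begin{equation}
\mathcal R_d(T)\geq\frac{R\delta}{512}\int_0^T\frac{dt}{v(t)}-C.
\end{equation}
\end{theorem}

\begin{remark}
(1) Let $0\leq p\leq2$ and $v=2\sqrt{\sigma\delta}\,s^{p/2}$. By (\ref{lengthrate}), OCT-NAG obeys (\ref{budget}) on every admissible cost. The lower bound is then asymptotic to $R\sqrt\delta J_d(T)/1024$. So no algorithm with this budget improves on Theorem \ref{th:dynamic} by more than an absolute factor, whatever information it has.

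(2) The choice $v=(t+2)\log(t+2)$ gives a single cost on which every path of length $O(T^2)$ has unbounded dynamic regret. Theorems \ref{th:dynamic} and \ref{th:feedback} achieve a bounded dynamic regret with length $O(T^{2+\varepsilon})$.
\end{remark}

\section{Conclusions}\label{S6}

This paper strengthened the constant static regret of OCT-NAG to a constant dynamic regret, and identified the polynomial scalings in (\ref{scaling}) for which each of the two holds. The worst-case rates were found with exact constants for $n\geq2$, and they are optimal in order among all algorithms with the same movement budget. A feedback scaling removes the assumption on the rate of variation, and the constant bound extends to DOCT-NAG. All results concern continuous time, and no claim is made about discretizations with a fixed sampling period. The exact constants for $n=1$, constrained problems and a distributed feedback scaling are left for future work.

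\end{document}
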